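# A Sharp Scalability Threshold for Decentralized Merging-And-Training of Independently Initialized Wide Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

In decentralized iterative merging-and-training (DIMAT), agents match their neurons to those of their neighbors, average, train locally and repeat. In experiments the method breaks down as agents are added, although its published analysis predicts a speedup. We prove a sharp threshold of this kind for one wide layer, trained from independent initializations by noisy gradient descent on a regular network with uniform weights.

Suppose that each of the $m$ neurons has $d\gg\log^3m$ weight-decayed coordinates that the data ignore and that dominate its norm. Then weight matching locks, up to $o(m)$ edges, onto a uniformly random lift of the network. The lock lasts for a number of rounds that diverges with $m$, and is exponential in $d$ under strong weight decay. Meanwhile, learning is governed by an operator norm $\Lambda$ on the network's universal covering tree. If $\Lambda<1$, the neurons become equal up to noise, for all smooth symmetric data losses with bounded per-neuron gradients. If $\Lambda>1$, they separate in logarithmic time from a one-feature saddle of extremal curvature.

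On the complete graph, with local growth factor $g>1$ per round, the critical number of agents is exactly $2+(g+\sqrt{g^2+g-2})^2$. Plain averaging has no such limit. The same threshold governs activation matching near a symmetric saddle in a small-noise, high-dimensional limit, if the degree is at least 29 or the decay is strong.

## 1. Introduction

| Communication step | Network | Neurons separate when |
|---|---|---|
| Plain averaging | any regular graph | $g>1$ |
| Matching | ring | $g>1$ |
| Matching | degree $\Delta$ | $g>(\Delta+1)/(1+2\sqrt{\Delta-1})$ |
| Matching | complete, $N$ agents | $g>N/(1+2\sqrt{N-2})$ |

**Table 1.** Thresholds under Assumptions 1–3. Here $g$ is the factor by which a local training phase amplifies small differences between neurons. Under the reverse strict inequalities the neurons stay collapsed.

Independently trained networks order their hidden units differently, so it is natural to align them before averaging. Saadati et al. [1] turned this idea into the decentralized algorithm DIMAT. They argued that alignment enlarges the spectral gap of the network and preserves linear speedup in the number of agents.

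Their experiments also show two effects that this account does not explain. With heterogeneous data, accuracy breaks down once a fully connected network has too many agents. With weight matching, the fully connected network does worse than the ring. They leave scalability as an open problem.

We identify a mechanism that produces both kinds of behavior and compute its threshold. The pairwise matchings join all neurons of all agents into one graph, a *lift* of the network, and merging is averaging on that graph. Independent initializations make the lift random. Merging then correlates the matched neurons, so the next round selects them again. For degree at least three, a random lift is an expander. Merging therefore erases differences between the neurons *of the same model*, and local training has to outrun this loss.

For a single layer on a regular network, our contributions are:

- **The matchings are determined.** When $d\gg\log^3m$ uninformative coordinates dominate the neurons, the adaptive weight matchings stay within $o(m)$ edges of one uniformly random lift for a diverging number of rounds (Theorem 1).
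- **The threshold is sharp.** In that setting the neurons collapse if $\Lambda<1$, even for heterogeneous nonconvex losses. They separate if $\Lambda>1$ and a saddle condition holds (Theorem 2). This gives explicit critical network sizes (Corollary 1).
- **Activation matching has the same threshold.** This holds near a symmetric saddle, in an iterated limit and under a condition on the degree. The loss may depend on all coordinates (Theorem 3).

## 2. Related Work

**Decentralized Learning:** For linear gossip, topology enters the convergence rate through the spectrum of the mixing matrix [2, 3]. Vlaski and Sayed [4] show that noisy decentralized gradient methods escape strict saddles, and do so faster with more agents. Consensus in Wasserstein space [5, 6] concerns matching and averaging without training.

**Model Merging:** Weight and activation matching are used as in [7], and matched averaging entered federated learning in [8]. Pairwise matchings are known to be inconsistent around cycles. Crisostomi et al. [9] remove the inconsistency, and Gong and Xu [10] develop diagnostics for it. These two works treat a fixed collection of models. We determine the law of the inconsistency and its effect under repeated training. The saddles we study, at which neurons coincide, are classical [11].

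**Random Lifts and Gaussian Geometry:** Kesten [12] computed the norm of a regular tree. Bordenave and Collins [13], extending Friedman's theorem, showed that random lifts attain the norm of the universal cover. Replacing all inner products between neurons by independent Gaussians in total variation requires $d\gg m^3$ [14]. For sparse threshold graphs, polylogarithmic dimension suffices [15]. Our Lemma 2 is an analogue, in Hamming distance, for optimal assignments. It uses Talagrand's inequality [16] and a perturbation argument for Gaussian near-maximizers in the spirit of Eldan [17].

## 3. Methodology

### 3.1. Preliminaries: Matchings and Lifts

The network $\mathcal G$ is a connected $\Delta$-regular graph on $N$ agents, with $\Delta\ge2$. Put $p=\Delta+1$. For any $\Delta$-regular graph $H$ with adjacency operator $A_H$, write $W_H=(I+A_H)/p$. The mixing matrix is $\Pi=W_{\mathcal G}$, which covers both topologies of [1].

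A model has $m$ neurons. Two models are matched by a permutation $\pi$ that minimizes
$$\sum_{a=1}^m\|\psi(w_a)-\psi(w'_{\pi(a)})\|^2.\tag{1}$$
*Weight matching* takes $\psi(w)=w$. *Activation matching* takes $\psi(w)$ to be the neuron's activation, viewed in $L^2$ of the input distribution.

A *lift* of $\mathcal G$ has $m$ vertices over each agent, called its *fiber*, and a perfect matching between the fibers over each edge. In a *uniform lift* these matchings are independent and uniform. The universal cover $\mathbb T$ is the $\Delta$-regular tree, with each vertex labeled by the agent below it. By [12],
$$\|W_{\mathbb T}\|=\rho_\Delta:=\frac{1+2\sqrt{\Delta-1}}{\Delta+1}.$$

### 3.2. Problem Formulation

A model is a matrix $X=(U,Y)\in\mathbb R^{m\times(r+d)}$ whose rows are the neurons. The first $r$ columns are the *signal* and the last $d$ are the *nuisance*. Agent $i$ has a loss $f^i$ that is invariant under row permutations. A matrix without an agent superscript stacks all $Nm$ neurons.

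Let $Q$ subtract from each neuron the mean of its fiber. It commutes with $W_H$ for every lift $H$. Define the *spread*
$$\operatorname{sp}(U)=\|QU\|_F/\sqrt{Nm}.$$
At zero spread, every model consists of copies of one neuron in the signal coordinates.

### 3.3. Algorithmic Framework

Let $T^i$ denote $n$ gradient steps of size $\alpha$ on $f^i$.

> **Algorithm 1: DIMAT with noisy gradient descent.** For $k=0,1,\dots$:
> 1. Every edge solves (1), breaking ties by a fixed rule. The matchings form a lift $H_k$.
> 2. Merge: $X_{k+1/2}=W_kX_k$, where $W_k=W_{H_k}$.
> 3. Train: $X^i_{k+1}=T^i(X^i_{k+1/2})+\sigma\,\Xi^i_{k+1}$.

All noise entries are independent. They are standard Gaussian in the nuisance columns and uniform on $[-\sqrt3,\sqrt3]$ in the signal columns, so the covariance is isotropic. *Plain averaging* uses identity matchings in step 1.

## 4. Main Results

### 4.1. Assumptions

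Theorems 1 and 2 concern weight matching as $m\to\infty$. Only the losses, the initialization, $d$ and $\sigma\le1$ vary with $m$. Constants $c,C>0$ do not depend on $m,d,\sigma,k$, and "w.h.p." means with probability tending to one. Proofs are in the Supplementary Material.

**Assumption 1.** The losses have the form $f^i(X)=F^i(U)+\frac\lambda2\|X\|_F^2$, with $\lambda>0$ and $F^i\in C^2$. Every row of $\nabla F^i$ has norm at most $G$. Moreover, $-\mu_iI\preceq\nabla^2f^i\preceq LI$ and $\alpha<1/L$.

This covers mean-field two-layer networks whose inputs lie in a fixed subspace, if the neurons and the output loss have bounded first and second derivatives. The agents' losses need not resemble one another.

Define the growth factors and the nuisance decay factor by
$$g_i=(1+\alpha\mu_i)^n,\qquad g_0=(1-\alpha\lambda)^n\in(0,1).$$
Let $D$ multiply by $g_i$ at every vertex over agent $i$, and set
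$$\Lambda=\|D^{1/2}W_{\mathbb T}D^{1/2}\|,\qquad \Lambda_0=\|D^{1/2}\Pi D^{1/2}\|.\tag{2}$$

**Assumption 2.** We have $d/\log^3m\to\infty$ and $\sigma^2d\to\infty$. The entries of $Y_0$ are independent $\mathcal N(0,\nu\sigma^2)$, with $1\le\nu\le1/(1-g_0^2)$. The matrix $U_0$ is independent of $Y_0$, has uniformly bounded rows, and satisfies $\|U_0\|_F^2/m=o(\sigma^2\sqrt{d/\log m})$.

The initial conditions allow the random start $X_0=\sigma\Xi_0$. For fixed $\sigma$, they also allow any amount of separate pre-training from that start.

The last assumption is used only to prove escape. It says that the origin is a saddle at which the curvature bound is attained. Write $|v|_q=(m^{-1}\sum_a|v_a|^q)^{1/q}$.

**Assumption 3.** We have $r=1$ and $U_0=0$, and $\sigma$ is fixed. There are constants $\lambda_i>0$ such that every $v\in\mathbb R^m$ with mean $\bar v$ satisfies
$$\big|\nabla_Uf^i(v)+\mu_i(v-\bar v\mathbf 1)-\lambda_i\bar v\mathbf 1\big|_2\le C|v|_4^2 .$$

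For example, $F^i(v)=\frac{\theta_i}{2m}\sum_{a,b}\cos(v_a-v_b)$ with $\theta_i\ge0$ satisfies the conditions on the loss in Assumptions 1 and 3, with $\mu_i=\theta_i-\lambda$ and $\lambda_i=\lambda$.

### 4.2. Threshold Analysis

**Theorem 1.** *Let Assumptions 1 and 2 hold. There are sequences $K_m\to\infty$ and $\varepsilon_m\to0$, and a coupling with a uniform lift $H$ independent of the training noise, with the following property. W.h.p., $H_k$ and $H$ differ in at most $\varepsilon_mm$ edges for every $k\le K_m$. If $g_0\le1/4$, one can take $K_m=e^{cd}$.*

**Remark 1.** The initial nuisance is forgotten at a geometric rate. The matchings outlive it because every merge imprints them on the latest noise.

**Theorem 2.** *Let Assumptions 1 and 2 hold.*

*(a) If $\Lambda<\Lambda'<1$, then w.h.p., uniformly over $k\le K_m$,*
$$\operatorname{sp}(U_k)\le C\big((\Lambda')^k\operatorname{sp}(U_0)+\sigma\big)+o(1).$$

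*(b) Suppose that $\Lambda>1$ and Assumption 3 holds. There is $c>0$ such that every sufficiently small $\sigma$ has a deterministic round $k_\sigma$ with $\operatorname{sp}(U_{k_\sigma})\ge c$ w.h.p. As $\sigma\to0$,*
$$k_\sigma\sim\frac{\log(1/\sigma)}{\log\Lambda}.$$

*(c) For plain averaging, both statements hold with $\Lambda_0$ in place of $\Lambda$.*

**Corollary 1.** *(i) If all $g_i=g>1$, then $\Lambda_0=g$ and $\Lambda=g\rho_\Delta$. On a ring, $\Lambda>1$. On the complete graph, $\Lambda<1$ for $N>N^*$ and $\Lambda>1$ for $N<N^*$, where*
$$N^*=2+\big(g+\sqrt{g^2+g-2}\big)^2 .$$

*(ii) On the complete graph, suppose that one agent has factor $g$ and the others have factor $g_0$, as when a single agent sees the feature. Then $\Lambda_0<1$ exactly when $N>(g-g_0)/(1-g_0)$. As $N\to\infty$ with $g_0$ fixed and $g/N\to x$, the limit of $\Lambda$ is below one if $x(1+g_0)<1$ and above one if $x(1+g_0)>1$.*

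**Remark 2.** For $g=1.25$, six fully connected agents leave the saddle and seven do not, while plain averaging leaves it for every $N$. For large $g$, a shared feature supports about $4g^2$ agents. A feature held by one agent supports only about $(1+g_0)g$. With common curvature $\mu>0$, the number of local steps needed between merges is
$$n>\frac{\log(1/\rho_\Delta)}{\log(1+\alpha\mu)}.$$
For fixed $n$ and $\Delta\ge3$, every sufficiently small step size therefore leads to collapse.

**Remark 3.** The spectrum of $W_H$ contains that of $\Pi$, as one sees from vectors that are constant on fibers. So matching does not enlarge the spectral gap of the merging operator. What it adds is contraction within each model.

### 4.3. Activation Matching and General Losses

The next result allows the loss to depend on every coordinate. Nothing is assumed about the size of the signal away from the saddle.

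**Assumption 4.** For all $m,d$, the losses are $C^2$ and share a critical point $X^*$ whose rows all equal $w^*$. In addition:

- $\alpha\nabla^2f^i(X^*)\prec I$, and the Hessian is positive definite on perturbations with equal rows.
- On perturbations whose rows sum to zero, the Hessian multiplies each row by $B_i\oplus\lambda I_d$.
- The map $\psi$ is $C^1$, and its derivative $J$ at $w^*$ satisfies $J^*J=M\oplus c_\psi I_d$.

The $r\times r$ matrices $B_i,M$ and the numbers $\lambda,c_\psi>0$ do not depend on $m,d$.

Define $g_0$ as before, and define $\Lambda$ by (2) with the matrix factors $g_i=(I-\alpha B_i)^n$. The *overlap* $\operatorname{ov}_k=\|QU_k\|_F/\|QX_k\|_F$ measures how much of the variation between neurons lies in the signal. Its chance level is of order $d^{-1/2}$.

**Theorem 3.** *Let Assumption 4 hold, let $X_0^i=X^*+\sigma\Xi^i_0$, and suppose that $30g_0\le\Delta+1$. The following hold with probability tending to one as first $\sigma\to0$, then $d\to\infty$, then $m\to\infty$.*

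*(a) If $\Lambda<1$, then for all $k\le e^{cd}$ we have $H_k=H_0$, $\operatorname{ov}_k\le C/\sqrt d$, and $\|X^i_k-X^*\|_F\le C_{m,d}\,\sigma$.*

*(b) If $\Lambda>1$, then $\operatorname{ov}_k\ge c/\sqrt m$, a level independent of $d$, for some $k\le C\log d$.*

**Remark 4.** Take Gaussian inputs $x$, activations $(w\cdot x)^2-\|w\|^2$, and a teacher with two features. Up to scaling, the regularized square loss is
$$\frac m4\Big\|\frac1m\sum_aw_aw_a^\top-\theta_1e_1e_1^\top-\theta_2e_2e_2^\top\Big\|_F^2+\frac\lambda2\|X\|_F^2,\qquad\theta_1>\theta_2>\lambda .$$
At $w^*=\sqrt{\theta_1-\lambda}\,e_1$ we have $B_i=\operatorname{diag}(0,\lambda-\theta_2)$. The eigenvalues on equal rows are $2(\theta_1-\lambda)$, $\theta_1-\theta_2$ and $\theta_1$. Assumption 4 holds for both matching rules when $\alpha<1/(2\theta_1)$. In the regime of Theorem 3, discovery of the second feature thus has the threshold $(1+\alpha(\theta_2-\lambda))^n\rho_\Delta=1$.

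## 5. Relation to Experimental Results

We ran no new experiments. Three observations in [1] agree qualitatively with the theory.

- For VGG16 with five agents and IID data, weight matching reaches 38.1% on the complete graph and 52.6% on the ring. Plain averaging reaches about 67% on both. In Corollary 1(i), only matching on the complete graph pays a penalty.
- The non-IID breakpoint persists when pre-training is replaced by random initialization. Assumption 2 allows both starts.
- A larger dataset postpones the breakpoint. At a fixed number of epochs per round, more data means a larger $n$ and hence a larger $g$.

Those experiments use deep networks and minibatch noise, so they lie outside our assumptions. Activation matching with five agents does not show the reversal between the two topologies.

## 6. Conclusions

In the regimes studied here, pairwise alignment of independently initialized layers replaces the network by its universal cover. The norm of that cover sets a sharp limit on the number of agents, and it tells how much local training removes the limit.

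Above the threshold we prove that neurons begin to specialize, not that training reaches a minimizer. The critical case $\Lambda=1$ remains open, as do irregular networks, several coupled layers, minibatch noise, and an exponential horizon in Theorem 1 when $g_0>1/4$.

---

# Supplementary Material

## A. Additional Analysis

Throughout, $\beta=g_0^2$. Permutations carry the Hamming distance.

### A.1. Standard Tools

We use four published results.

**Bordenave–Collins [13, Theorem 2].** Let $P_e$ be finitely many independent uniform $m\times m$ permutation matrices, and let $C_0=C_0^\top$ and $C_e$ be fixed matrices. Restrict the second tensor factor of
$$C_0\otimes I+\sum_e(C_e\otimes P_e+C_e^\top\otimes P_e^\top)$$
to $\mathbf 1^\perp$. The norm converges in probability to the norm obtained by replacing the $P_e$ with free generators in the regular representation. For a uniform lift $H$ the limiting operator acts on disjoint copies of $\mathbb T$, so
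$$\|D^{1/2}W_HD^{1/2}Q\|\to\Lambda\quad\text{in probability}.\tag{3}$$

**Talagrand [16].** A law of relative entropy $\mathcal K$ with respect to the standard Gaussian can be coupled with that Gaussian at mean squared distance at most $2\mathcal K$.

**Sudakov [18].** If $\ell$ centered jointly Gaussian variables have pairwise $L^2$ distances at least $s$, their expected maximum is at least $cs\sqrt{\log\ell}$.

**Maurey [19].** A centered 1-Lipschitz function of a uniform permutation of $m$ points is sub-Gaussian with variance proxy $Cm$.

We also need a standard counting fact.

**Lemma 1.** *In a uniform lift, the expected number of cycles of any fixed length is bounded. For each $\epsilon>0$ there is $\delta>0$ such that, w.h.p., every set of $t\le\delta m$ vertices spans at most $(1+\epsilon)t$ edges. In particular, w.h.p. every ball of a fixed radius contains at most one cycle.*

*Proof.* Any $\ell$ prescribed edges on at most $m/2$ vertices occur with probability at most $(2/m)^\ell$. This gives the first claim. With $\ell=\lfloor(1+\epsilon)t\rfloor+1$, some $t$-set violates the second claim with probability at most
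$$(eNm/t)^t(et/m)^\ell\le\big(C(t/m)^\epsilon\big)^t.$$
For small $\delta$, each term is at most $2^{-t}$ and tends to zero, so the sum tends to zero. The last claim follows by taking $1/\epsilon$ larger than the size of a ball. ∎

### A.2. The First Matchings

**Lemma 2.** *Under Assumption 2, $H_0$ can be coupled with a uniform lift $H$ so that they differ in $o(m)$ edges in expectation.*

*Proof.* Condition on $U_0$ and rescale the nuisance to be standard Gaussian. For $Y,Y'\in\mathbb R^{m\times d}$ and a 1-Lipschitz function $\phi$ with uniform mean zero, put
$$Z_\pi(Y,Y')=\frac1{\sqrt d}\sum_a\langle y_a,y'_{\pi(a)}\rangle,\qquad h_t=\max_\pi\big(Z_\pi+t\phi(\pi)\big).$$

*Step 1: Gaussian inputs.* Let $Y,Y',Y''$ be independent standard Gaussians. The oscillation of $\phi$ is at most $m$. So the maximizer of $h_t$ lies in $\mathcal S=\{\pi:Z_\pi\ge h_0-tm\}$, and $h_t-h_0\le t\max_{\mathcal S}\phi$.

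Let $w=\mathbb E[\max_{\pi\in\mathcal S}Z_\pi(Y'',Y')\mid Y,Y']$. Evaluating $h_0$ at $(Y+sY'',Y')$ gives
$$\sqrt{1+s^2}\,\mathbb Eh_0\ge\mathbb Eh_0-tm+s\,\mathbb Ew .$$
The Gaussian maximal inequality gives $\mathbb Eh_0\le m\sqrt{2\log m}$. Optimizing over $s$ yields $\mathbb Ew\le Cm(t\sqrt{\log m})^{1/2}$.

Outside an event of probability $m^2e^{-cd}$, distinct rows of $Y'$ are at distance at least $\sqrt d$. The conditional variance of $Z_\pi(Y'',Y')-Z_{\pi'}(Y'',Y')$ is then at least the Hamming distance between $\pi$ and $\pi'$. By Sudakov's bound, $\mathcal S$ has a $\delta m$-net of size $\ell$ with $\sqrt{\delta m\log\ell}\le Cw$.

Let $\tau$ be an independent uniform permutation. The rows of $Y'$ are exchangeable, so $\tau\mathcal S$ has the same law as $\mathcal S$. By Maurey's inequality, the maximum of $\phi(\tau\pi)$ over the net has conditional mean at most $C\sqrt{m\log\ell}$. Hence, for every $\delta\in(0,1)$,
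$$\mathbb E(h_t-h_0)\le tm\Big[\delta+C\big(t\sqrt{\log m}/\delta\big)^{1/2}+m^2e^{-cd}\Big].\tag{4}$$

*Step 2: Inputs of small relative entropy.* Now let $Y,Y'$ be independent, each of relative entropy at most $\mathcal K$. Use independent Talagrand couplings to write $Y=\tilde Y+E$ and $Y'=\tilde Y'+E'$, with $\tilde Y,\tilde Y'$ standard Gaussian. For every $\pi$,
$$\sqrt d\,\big|Z_\pi(Y,Y')-Z_\pi(\tilde Y,\tilde Y')\big|\le\sum_a\max_b|\langle E_a,\tilde y'_b\rangle|+\sum_b\max_a|\langle\tilde y_a,E'_b\rangle|+\|E\|_F\|E'\|_F .$$
Here $E$ is independent of $\tilde Y'$, and $E'$ of $\tilde Y$. So $\mathbb Eh_t$ and $\mathbb Eh_0$ differ from their Gaussian values by at most
$$Cd^{-1/2}\big(\sqrt{\mathcal Km\log m}+\mathcal K\big).\tag{5}$$

*Step 3: Conditioning.* Fix an edge $\{i,j\}$ with matching $\pi_{ij}$. Condition on the nuisance of all other agents and on all other matchings. Once the other agents are fixed, each other matching depends on at most one of $Y^i,Y^j$. These two matrices are therefore conditionally independent. Each is a Gaussian conditioned on one cell of a partition into at most $(m!)^\Delta$ cells, so its expected relative entropy is at most $\Delta m\log m$.

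The signal changes the normalized matching objective by at most $m\kappa$, where $\kappa=\|U_0\|_F^2/(m\sigma^2\sqrt d)=o(1/\sqrt{\log m})$. Thus
$$t\phi(\pi_{ij})\le h_t-h_0+2m\kappa .$$
Let $\mathcal W$ be the Hamming transportation distance from the conditional law of $\pi_{ij}$ to the uniform law. Choose $\phi$, as a function of the conditioning, to attain $\mathcal W$ in Kantorovich duality. By (4) and (5),
$$\frac{\mathbb E\mathcal W}m\le\delta+C\Big(\frac{t\sqrt{\log m}}\delta\Big)^{1/2}+\frac Ct\Big(\kappa+\frac{\log m}{\sqrt d}\Big)+o(1).$$
Since $d\gg\log^3m$, we can choose $t$ with $\kappa+\log m/\sqrt d\ll t\ll1/\sqrt{\log m}$. As $\delta$ is arbitrary, $\mathbb E\mathcal W=o(m)$.

Finally, order the edges. By convexity, the same bound holds when we condition only on the earlier matchings. Couple each matching in turn, optimally, to a permutation that is uniform given the past. These permutations are independent and define $H$. ∎

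The construction does not involve the training noise.

### A.3. The Nuisance Gram Matrix

Define
$$\Phi_1=\nu W_0^2,\qquad\Phi_{k+1}=W_k^2+\beta W_k\Phi_kW_k .$$
By induction, $\Phi_k$ is positive semidefinite and entrywise nonnegative. Its row sums are at most $1/(1-\beta)$, and its entries are at most $1/(p(1-\beta))$.

**Lemma 3.** *Let $Y_0$ be as in Assumption 2, and let $Y_{k+1}=g_0W_kY_k+\sigma\Xi^Y_{k+1}$ for any lifts chosen from the past. Put $\Gamma_k=Y_kY_k^\top/(\sigma^2d)$. For each $\eta\in(0,1)$ there is $c>0$ such that, with probability at least $1-Cm^2e^{-cd}$,*
$$\|\Gamma_k-I-\beta\Phi_k\|_{\max}\le\eta\qquad\text{for all }1\le k\le e^{cd}.$$

*Proof.* Write $\Gamma_{k+1}=I+\beta W_k\Gamma_kW_k+E_{k+1}$. Suppose that the diagonal of $\Gamma_k$ is at most $2/(1-\beta)$. Given the past, each entry of $E_{k+1}$ is then a centered Gaussian of variance $O(1/d)$ plus a centered average of $d$ Gaussian products. It exceeds $(1-\beta)\eta$ in absolute value with probability at most $Ce^{-2cd}$. The same bound holds for the entries of $\Gamma_0-\nu I$.

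Averaging by $W_k$ does not increase the maximum norm, so earlier errors shrink by the factor $\beta$. Induction and a union bound finish the proof. ∎

### A.4. Proof of Theorem 1

A training phase maps a signal row of norm $s$ to one of norm at most $g_0s+(1-g_0)G/\lambda+\sqrt{3r}$. Merging takes convex combinations. So all signal rows stay bounded by a constant $R$.

Weight matching maximizes the sum of the inner products of matched neurons. Since $R^2=o(\sigma^2d)$, Lemma 3 has the following consequence for any fixed $\eta>0$. W.h.p., for all $1\le k\le e^{cd}$, the matchings of round $k$ maximize a sum of *scores* satisfying
$$|\operatorname{score}(a,b)-p^2\Phi_k(a,b)|\le\eta .\tag{6}$$
Take $\eta=0.01$, and take $H$ from Lemma 2.

**Arbitrary $g_0$.** The entry $W_{\mathbb T}^j(a,b)$ depends only on the distance between $a$ and $b$, and is nonincreasing in it. Indeed, a nonincreasing radial function $(x_\ell)$ is mapped to
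$$x'_0=\frac{x_0+\Delta x_1}p,\qquad x'_\ell=\frac{x_{\ell-1}+x_\ell+(\Delta-1)x_{\ell+1}}p,$$
which is again nonincreasing. Moreover, $p^2W_{\mathbb T}^2$ equals 2 at distance one and 1 at distance two.

Fix $k$, and suppose that $H_0,\dots,H_{k-1}$ differ from $H$ in $o(m)$ edges. Call a vertex *good* if its ball of radius $2k$ in $H$ is a tree that meets none of these edges. By Lemma 1, all but $o(m)$ vertices are good.

A good row of $\Phi_k$ equals a row of $\sum_{j=1}^kc_jW_{\mathbb T}^{2j}$, with $c_1\ge1$ and $c_j\ge0$. So a good vertex loses at least $0.98$ in score if it is not matched to its partner in $H$. Every other vertex gains at most a constant. By optimality, $H_k$ differs from $H$ in $o(m)$ edges. Induction on $k$ and a diagonal argument give $K_m\to\infty$ and $\varepsilon_m\to0$.

**The case $\beta\le1/16$.** We confine all future changes to one small set.

*Step 1: Enclosing the defects.* Let $S_0$ consist of the endpoints of edges where $H_0$ and $H$ differ, and the vertices on cycles of $H$ of length at most 5. Then $|S_0|=o(m)$ w.h.p.

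Start from $S=S_0$. Whenever a path or cycle of $H$ of length between 2 and 7 has its ends in $S$ and its interior outside $S$, add the interior to $S$. Adding $v$ vertices in this way adds at least $7v/6$ edges. Lemma 1 with $\epsilon=1/12$ forces $v\le13|S_0|$, so the process stops with $|S|=o(m)$.

Call the edges of $H$ that avoid $S$ *rigid*. Call a vertex outside $S$ a *boundary vertex* if it has a neighbor in $S$ in $H$. By construction it has exactly one such neighbor, and:

> **(P)** No non-backtracking walk of between 1 and 5 rigid edges is closed or joins two boundary vertices.

We prove by induction that every $H_k$ contains all rigid edges, which implies the theorem. This holds for $H_0$.

*Step 2: Bounding the scores.* In a lift that contains the rigid edges, a vertex outside $S$ has at most one nonrigid edge, and has one only if it is a boundary vertex. A cycle through a vertex outside $S$ therefore contains a rigid edge. Applying (P) to a maximal run of rigid edges shows that the cycle has length at least 6.

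Let $n_k(a,b)=p^2W_k^2(a,b)$, the number of vertices common to the closed neighborhoods $Nb(a)$ and $Nb(b)$ in $H_k$. For $a\notin S$ and $b\ne a$, it equals 2 at distance one, 1 at distance two, and 0 otherwise. We claim that, as long as $H_0,\dots,H_{k-1}$ contain the rigid edges,
$$0\le p^2\Phi_k(a,b)-n_{k-1}(a,b)\le0.3\qquad(a\notin S,\ b\ne a).\tag{7}$$
For $k=1$ the difference is at most $2(\nu-1)\le2/15$. At step $k+1$ it equals
$$\beta\sum_{a'\in Nb(a)}\ \sum_{b'\in Nb(b)}\Phi_k(a',b').$$
We split the sum into three parts.

- At most one $a'$ lies in $S$. It contributes at most a row sum, $16/15$.
- At most two terms have $a'=b'$. Since $p\ge3$, they contribute at most $32/45$.
- There are at most $p^2$ other terms, each at most $2.3/p^2$ by (7).

The total, multiplied by $\beta$, is below $4.1/16<0.3$. This proves (7).

*Step 3: Exchanges.* Suppose that an optimal matching $\mathcal M$ of round $k$ omits some rigid edges between two fibers. Consider a component of the union of $\mathcal M$ and these omitted edges, containing $t\ge1$ of the latter. By (6) and (7), its rigid edges score at least $1.99$, and its $\mathcal M$-edges score at most $1.31$.

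If the component is a cycle, switching to the rigid edges improves $\mathcal M$. Otherwise it is a path with $t+1$ edges of $\mathcal M$. Its ends lie in opposite fibers. They have no rigid edge between these fibers, so each is in $S$ or is a boundary vertex.

Replace the $\mathcal M$-edges of the path by its rigid edges and the edge joining its ends. The new score is at least $1.99t-0.01$. For $t\ge2$ this exceeds $1.31(t+1)$.

For $t=1$, write the path as $b',a,b,a'$, with $ab$ rigid. Suppose that both $\mathcal M$-pairs are at distance two in $H_{k-1}$. Then $H_{k-1}$ contains a walk $b',z,a,b,z',a'$. It is non-backtracking because fibers contain no edges. The maximal run of rigid edges around $ab$ ends in boundary vertices on both sides, contrary to (P). So the old score is at most $1.31+0.31<1.98$.

Every case contradicts optimality. Hence $H_k$ contains all rigid edges. ∎

### A.5. Proof of Theorem 2

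Put $\|V\|_*=\|D^{-1/2}V\|_F/\sqrt{Nm}$, and let $T$ apply the maps $T^i$ to the signal. By Assumption 1, $T^i$ is $g_i$-Lipschitz. By Theorem 1 and the bound $R$,
$$\|(W_k-W_H)U_k\|_*\le C\sqrt{\varepsilon_m}\qquad(k\le K_m).\tag{8}$$

**(a)** By symmetry, $T^i$ preserves matrices with equal rows. Comparing $V^i$ with its row mean gives $\|QT^i(V^i)\|_F\le g_i\|QV^i\|_F$. Using (3) and (8),
$$\|QU_{k+1}\|_*\le\frac{\|D^{1/2}QW_kU_k\|_F}{\sqrt{Nm}}+C\sigma\le\Lambda'\|QU_k\|_*+C(\sigma+\sqrt{\varepsilon_m}).$$
Iterating proves the claim.

**(b)** *Step 1: Linearization.* Compare the $n$ gradient steps with their linearizations. Each true step is Lipschitz in $|\cdot|_2$, and each linear step is bounded in $|\cdot|_4$. Assumption 3 therefore gives
$$\big|T^i(v)-g_i(v-\bar v\mathbf 1)-h_i\bar v\mathbf 1\big|_2\le C|v|_4^2,\qquad h_i=(1-\alpha\lambda_i)^n.\tag{9}$$
Let $h=\max_ih_i<1$. Below, $o(1)$ means convergence to zero in probability at fixed $k$ and $\sigma$.

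*Step 2: The linear process.* Let $V_0=0$ and $V_{k+1}=DW_HV_k+\sigma\Xi^U_{k+1}$. Given $H$, each entry of $V_k$ is a sum of boundedly many independent centered noise terms, and each noise term affects boundedly many entries. The fourth moment of an entry is at most three times its squared variance.

By Lemma 1 and Chebyshev's inequality, the fiber means of $V_k$ are $o(1)$, and
$$\|V_k\|_*=s_k+o(1),\qquad|V^i_k|_4\le Cs_k+o(1),\qquad s_k^2=\sigma^2\sum_{j<k}\int x^{2j}\,d\vartheta(x).$$
Here $\vartheta=N^{-1}\sum_ig_i^{-1}\vartheta_i$, where $\vartheta_i$ is the spectral measure of $D^{1/2}W_{\mathbb T}D^{1/2}$ at any vertex over agent $i$.

The largest modulus in the support of $\vartheta$ is $\Lambda$. So the ratio of consecutive even moments tends to $\Lambda^2>1$, and $s_{k+1}/s_k\to\Lambda$. These ratios do not depend on $\sigma$. Since $\Lambda^2>\Lambda$,
$$\sum_{j<k}\Lambda^{k-j}s_j^2\le Cs_k^2.\tag{10}$$

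*Step 3: The error.* Let $e_k=\|Q(U_k-V_k)\|_*$, and let $q_k$ be the largest absolute fiber mean of $U_k-V_k$. Up to the error (8),
$$W_kU_k=\big[W_HV_k+W_H(I-Q)(U_k-V_k)\big]+W_HQ(U_k-V_k).$$
By the Lipschitz bound and (3), dropping the last term changes the image under $T$ by at most $\Lambda e_k+o(1)$ in $\|\cdot\|_*$. Applying (9) to the bracket gives
$$e_{k+1}\le\Lambda e_k+C(s_k^2+q_k^2)+o(1),\qquad q_{k+1}\le hq_k+C(e_k+s_k^2+q_k^2)+o(1).$$

Suppose that $q_j\le s_j+o(1)$ for all $j<k$. The first recursion and (10) give $e_j\le C_1s_j^2+o(1)$ for $j\le k$. The second then gives $q_k\le C_2s_k^2+o(1)$. Choose $c_0>0$ with $c_0\max(C_1,C_2)\le1/2$. The induction continues as long as $s_k\le c_0$, and it yields
$$\|QU_k\|_*\ge s_k/2-o(1).$$

Let $k_\sigma$ be the last round with $s_k\le c_0$. The ratios $s_{k+1}/s_k$ are bounded for $k\ge1$, so $s_{k_\sigma}\ge c$. Their limit is $\Lambda$, so $k_\sigma\sim\log(1/\sigma)/\log\Lambda$.

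**(c)** For plain averaging, $W_k=\Pi\otimes I_m$ in every round. Thus (8) holds with zero error and (3) holds with $\Lambda_0$. Both proofs apply with $\mathcal G$ in place of $\mathbb T$. ∎

### A.6. Proof of Corollary 1

**(i)** Here $D=gI$, which gives both norms. On the complete graph put $t=\sqrt{N-2}\ge1$. Then $1-\Lambda$ has the sign of $t^2-2gt+2-g$. This polynomial is negative at $t=1$, and its larger root is $g+\sqrt{g^2+g-2}$.

**(ii)** Since $\Pi$ has rank one, $\Lambda_0=(g+(N-1)g_0)/N$. The stars centered over the special agent partition the vertices of $\mathbb T$. The remaining edges form a forest of degree $N-2$ with weights $g_0/N$, whose norm is at most $2g_0/\sqrt N$. Each star, with its diagonal terms, has the same norm as
$$\frac1N\begin{pmatrix}g&\sqrt{(N-1)gg_0}\\ \sqrt{(N-1)gg_0}&g_0\end{pmatrix}.$$
Hence $\Lambda\to\frac12\big(x+\sqrt{x^2+4xg_0}\big)$. This increases in $x$ and equals one when $x(1+g_0)=1$. ∎

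### A.7. Proof of Theorem 3

**Lemma 4.** *Let $30g_0\le p$. There is a radius $\ell_0$ with the following property. Suppose that every ball of radius $\ell_0$ in a lift $H$ has at most one cycle, and that the scores are within $0.005$ of $p^2\sum_{j=1}^k\beta^{j-1}W_H^{2j}$ for some $k\ge1$. Then $H$ gives the unique optimal matching on every edge.*

*Proof.* Let $\zeta$ be the smaller root of $1/\zeta+(p-2)\zeta=p/g_0-1$. Evaluating the left side at $g_0/(p-2g_0)$ shows that
$$\zeta\le\frac{g_0}{p-2g_0}\le\frac{15g_0}{14p}\le\frac1{28}.$$
Direct substitution shows that the entry of $\sum_{j\ge0}g_0^jW_{\mathbb T}^j$ at distance $\ell$ is $(p/g_0)\,\zeta^{\ell+1}/(1-\zeta^2)$. So, at distance $\ell\ge2$, the entry of $p^2\sum_{j\ge1}\beta^{j-1}W_{\mathbb T}^{2j}$ is at most $1.24\cdot28^{2-\ell}$.

Choose $j_0$ so that the terms with $j>j_0$ contribute at most $0.005$ to any score, and put $\ell_0=2j_0+3$. An entry $W_H^{2j}(a,b)$ is the sum of the tree entries over the non-backtracking walks from $a$ to $b$. In a graph with at most one cycle, there are at most two such walks of each length. Walks of length at least three thus contribute less than $0.1$.

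Edges of $H$ score at least $1.99$. Other pairs score at most $1.35$, except for opposite corners of a 4-cycle, which score at most $2.59$.

Now consider an alternating cycle between $H$ and another matching. Let $ab'$ and $a'b$ be consecutive new pairs, with $ab\in H$. A 4-cycle with opposite corners $a,b'$ has its other corners outside their two fibers, so it avoids $b$. If both new pairs were exceptional, a ball of radius 3 would therefore contain two cycles. Hence the new pairs have average score at most $1.97<1.99$. ∎

*Proof of Theorem 3.* Put $\hat X_k=(X_k-X^*)/\sigma=(\hat U_k,\hat Y_k)$. Define $Y'_0=\hat Y_0$ and $Y'_{k+1}=g_0W_kY'_k+\Xi^Y_{k+1}$, using the actual lifts. We work on the event of Lemma 3 for $\sigma Y'$, with $\nu=1$ and small $\eta$. On this event the noise rows have norm $O(\sqrt d)$ and $\|QY'_k\|_F^2\asymp md$, for all $k\le e^{cd}$. Let $\tau$ be the first round with $\|Q\hat U_k\|_F^2>\epsilon d$, where $\epsilon$ is a small constant.

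*Step 1: Linearization.* Fix $m,d$. On bounded sets of rescaled states, training is linear and the matching cost is quadratic, up to errors $o_\sigma(1)$ that vanish uniformly as $\sigma\to0$. Linear training contracts the fiber means and multiplies the centered nuisance by $g_0<1$. By induction, up to round $\min(\tau,e^{cd})$ the state is bounded by some $C_{m,d}$, and
$$Q\hat Y_k=QY'_k+o_\sigma(1),\qquad Q\hat U_{k}=DW_{k-1}Q\hat U_{k-1}+Q\Xi^U_{k}+o_\sigma(1).\tag{11}$$

Terms that depend on only one of two neurons do not affect a matching. We may therefore center the signal and use $Y'$ for the nuisance. Before round $\tau$, the matchings maximize the sum of $\langle y'_a,y'_b\rangle/d$, with entrywise error at most $C\|Q\hat U_k\|_F^2/d+o_\sigma(1)$.

*Step 2: The matchings.* At round zero, the variables $\langle y'_a,y'_b\rangle/\sqrt d$ over distinct pairs converge jointly to independent Gaussians as $d\to\infty$. The error above vanishes on this scale. So $H_0$ converges in law to a uniform lift.

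For large $m$, this lift satisfies (3) and the last claim of Lemma 1 with probability close to one. If $H_0=\dots=H_{k-1}$, then $\Phi_k=\sum_{j=1}^k\beta^{j-1}W_0^{2j}$. For small enough $\eta$ and $\epsilon$, Lemma 4 and induction give $H_k=H_0$ whenever $k<\tau$ and $k\le e^{cd}$.

*Step 3: The signal.* If $\Lambda<1$, the recursion (11) for $Q\hat U_k$ is a contraction in $\|\cdot\|_*$. Thus $\|Q\hat U_k\|_F\le C\sqrt m$. For large $d$ this gives $\tau>e^{cd}$, and (a) follows.

If $\Lambda>1$, then $D^{1/2}W_0D^{1/2}$ has a unit eigenvector in the range of $Q$ with eigenvalue $\omega$ satisfying $|\omega|\ge(1+\Lambda)/2$. Until round $\tau$, the component of $D^{-1/2}Q\hat U_k$ along it is
$$\omega^k\sum_{j=0}^k\omega^{-j}\chi_j+o_\sigma(1),$$
where $\chi_j$ is the corresponding component of $D^{-1/2}\Xi^U_j$.

Given the initialization and the other noise, $\chi_1$ has a density bounded independently of $d$. At $k=\lceil C\log d\rceil$, the sum therefore has modulus at least $1/d$ with probability tending to one. For $C$ large this forces $\tau\le k$. At round $\tau$ we have $\|Q\hat U_\tau\|_F^2>\epsilon d$ and $\|Q\hat Y_\tau\|_F^2\le Cmd$. Hence $\operatorname{ov}_\tau\ge c/\sqrt m$, which proves (b). ∎
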